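# Reproducible Unsupervised Feature Selection from O(k) Samples in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of selected features is useful only if it represents the data well and reappears when the study is repeated. Known guarantees for the second property require separated features, or a sample size that grows with the dimension. In this paper, we remove both requirements. We give a polynomial-time algorithm that selects $k$ features and assume only that one-dimensional projections of the data have bounded kurtosis. Given $n\geqslant Ck$ samples, it has expected population reconstruction error within a factor $O(k)$ of principal component analysis, outside an exponentially unlikely event. This factor tends to the optimal $k+1$ as $n/k$ grows. Two runs on independent samples with a common random seed share, on average, all but an $O(n^{-1/4})$ fraction of their features. A slower variant returns identical lists with probability $1-\rho$ from $O(k/\rho^2)$ samples, and we prove a matching lower bound for constant approximation factors. Finally, we show that the seed is necessary. Without it, every accurate selector has essentially chance-level overlap on some Gaussian population, whatever the sample size.

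## 1 Introduction

Feature selection reduces dimension while keeping the meaning of the original variables. It is therefore preferred to principal component analysis (PCA) when the variables themselves are to be reported, as in the design of a gene panel. In such problems the number of features $m$ is often far larger than the number of samples $n$.

The same applications demand stability. Gene lists obtained from different samples of one population can be almost disjoint, and thousands of samples have been estimated to be necessary for substantial overlap [5]. Wu and Cheng [1] asked for an unsupervised selector with provable stability and generalization. Their analysis concerns the reconstruction loss. The stability of the selected features is examined only experimentally, by comparing the lists obtained from different splits of the data.

We ask whether the success of such an experiment can be guaranteed, for independent samples and near-optimal reconstruction. The difficulty is that correlated features produce many almost equally good subsets, so there may be no best subset to recover. Our approach lets a public random seed break these ties in the same way for both samples. The contributions are as follows.

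- We construct a polynomial-time selector that has expected overlap $1-\rho$ from $O(k+\rho^{-4})$ samples, together with a relative-error generalization bound. Neither result depends on $m$, an eigenvalue gap, or a condition number.
- We determine the sample complexity of exact reproduction. It is $\Theta(k/\rho^2)$ when $k$ features must compete with rank-$k/2$ PCA within a sufficiently large constant factor. Against rank-$k$ PCA with factor $O(k)$, the bounds match up to $O(\log^2k)$.
- We prove that a shared seed of roughly $\log_2(m/k)$ bits is necessary for high overlap, for every $n$.
- As a tool, we give one sampler for all distributions on $k$-subsets and prove a transport–entropy inequality for it under negative dependence.

We review earlier work next, then describe the algorithm and state the upper and lower bounds. All proofs are in the Supplementary Material.

## 2 Related work

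Three lines of research bear on our question.

**Stability of selected features.** Uniform stability [2] controls the loss when one sample changes, and it conflicts with certain forms of sparsity [6]. Agreement between feature lists is measured by the indices in [3, 4] and is often improved by subsampling [9]. Sun and Melikechi [7] bound the attainable agreement under error and power requirements. They also show that bagging is reproducible when most selection probabilities are separated from a threshold. Sood and Hastie [8] prove high-dimensional consistency of column subset selection in a model with an identifiable subset. We assume neither separation nor identifiability.

**Replicability in learning theory.** Exact agreement under a shared seed was introduced in [10]. The general method of [11] handles a finite class $\mathcal H$ with a number of samples quadratic in $\log|\mathcal H|$. For feature subsets this quantity is $k^2\log^2(m/k)$. Our lower bound on sample size uses the connection with isoperimetry found in [12]. Our lower bound on seed length follows the fixed-point approach of [13, 14].

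**Volume sampling and couplings.** The approximation guarantees for volume sampling are due to [15, 17], and efficient algorithms to [16, 17]. It is also known that a Gaussian sketch with $O(k)$ rows suffices to find a good subset [18]. These results do not address agreement between samples.

The process behind our sampler is the negative-fields localization of [23], specialized to sets of fixed size. Our entropy argument follows Marton [21], and driving a localization process by fixed noise appears in [24]. Concentration for strongly Rayleigh measures [22] yields a good coupling for each given pair of distributions. We need more, because each run must be carried out without knowing the other run's distribution.

## 3 Notations and preliminary

Let $x\in\mathbb R^m$ have law $\mathrm P$ and second-moment matrix $\Sigma=\mathbb E\,xx^{\mathrm T}\neq0$. A training sample $S$ consists of $n$ independent copies of $x$, and $\widehat\Sigma$ is its empirical second-moment matrix. For $A\subseteq[m]$, $\Sigma_A$ is the principal submatrix, and $A+j$ means $A\cup\{j\}$. We write $\mathrm{KL}$ and $\mathrm{TV}$ for relative entropy and total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line.

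A selector maps $S$ and a random seed $\omega$, independent of $S$, to a set $F(S,\omega)$ of at most $k$ features. It may also use private randomness, drawn afresh in each run.

**Definition 1 (Reproducibility).** Let $F=F(S,\omega)$ and $F'=F(S',\omega)$, where $S$ and $S'$ are independent samples from $\mathrm P$. The *overlap error* and the *replication error* are
$$
\rho_{\rm ov}\triangleq\frac1k\,\mathbb E|F\setminus F'|,\qquad \rho_{\rm rep}\triangleq\Pr(F\neq F').
$$

The second quantity is that of [10]. For a selector with exactly $k$ features and no shared seed, the stability index of [4] equals $1-\rho_{\rm ov}/(1-k/m)$. This index is zero for uniformly random selection.

## 4 Method

**Formalization of unsupervised feature selection.** The generalization error of a feature set $A$ is its population error under the best linear decoder:
$$
L(A)\triangleq\sum_{j=1}^m R_j(A),\qquad R_j(A)\triangleq\min_b\mathbb E\,(x_j-\langle b,x_A\rangle)^2 .
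$$
The empirical versions are $\widehat L$ and $\widehat R_j$. For $1\leqslant r\leqslant k$, let $\tau_r=\tau_r(\Sigma)$ be the sum of all but the $r$ largest eigenvalues of $\Sigma$. This is the error of rank-$r$ PCA, and it is a lower bound on the error of every set of $r$ features.

**Revisit of volume sampling.** The volume distribution of $\Sigma$ assigns probability proportional to $\det\Sigma_A$ to each set $A$ of size $\min\{k,\operatorname{rank}\Sigma\}$. A set drawn from it satisfies [15, 17]
$$
\mathbb E\,L(A)\leqslant\frac{k+1}{k+1-r}\,\tau_r. \tag{1}
$$
For $r=k$, the factor $k+1$ cannot be improved by any selector, even one that knows $\Sigma$ [15]. We write $\mu_S$ for the volume distribution of $\widehat\Sigma$.

**Clock-based algorithm for feature selection.** Let $\mu$ be any distribution on subsets of size $s$. For $B$ contained in a set of positive probability, define
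$$
h_\mu(j\mid B)\triangleq\Pr_{A\sim\mu}(j\in A\setminus B\mid B\subseteq A).
$$
The seed is a Poisson process of unit intensity on $[m]\times(0,\infty)\times(0,1)$. The sampler proceeds as follows.

1. Set $B=\emptyset$.
2. Read the points $(j,t,u)$ in order of increasing $t$. Add $j$ to $B$ whenever $u<h_\mu(j\mid B)$.
3. Stop when $|B|=s$ and return $\mathrm{Clock}(\mu)\triangleq B$.

The output has law $\mu$. Our main selector is $F=\mathrm{Clock}(\mu_S)$.

**A variant for exact replication.** Here the seed consists of independent standard exponential variables $E_A$, one for each subset. We let $\mathrm{Race}(\mu)$ be the minimizer of $E_A/\mu(A)$. This is classical correlated sampling [19, 20]. Our second selector is $F=\mathrm{Race}(\mu_S)$.

## 5 Reproducibility and generalization

**Assumption.** We place a single condition on the data.

**Assumption 1.** There is $\kappa\geqslant1$ such that $\mathbb E\langle a,x\rangle^4\leqslant\kappa\,(\mathbb E\langle a,x\rangle^2)^2$ for all $a\in\mathbb R^m$.

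Every Gaussian law satisfies this with $\kappa=3$. The condition is preserved by all linear maps, so it allows duplicated features and arbitrary spectra. It also allows discrete and heavy-tailed data.

**Two estimates.** The first estimate concerns the sampler alone.

**Proposition 1.** *Let $\mu,\nu$ be distributions on subsets of size $s\geqslant1$, and use the same seed for both. Then*
$$
\Pr\big(\mathrm{Clock}(\mu)\neq\mathrm{Clock}(\nu)\big)\leqslant\sqrt{2s\,\mathrm{KL}(\nu\|\mu)}.
$$
*If $\mu$ is strongly Rayleigh, in particular if it is a volume distribution, then*
$$
\frac1s\,\mathbb E\,|\mathrm{Clock}(\mu)\setminus\mathrm{Clock}(\nu)|\leqslant1.3\left(\frac{\mathrm{KL}(\nu\|\mu)}{s}\right)^{1/4}.
$$

The second bound is informative even when $\mu$ and $\nu$ are almost mutually singular. One disagreement changes all later acceptance probabilities, but negative dependence limits the total change to one unit.

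The second estimate shows that two empirical volume distributions are close to a common reference.

**Proposition 2.** *Under Assumption 1, let $n\geqslant C\kappa k$ and $s=\min\{k,\operatorname{rank}\Sigma\}$. There are $g\in[0,1]$ and a distribution $\nu$ on subsets of size $s$, both functions of $(S,S')$, such that $\mu_S$ and $\mu_{S'}$ are supported on sets of size $s$ whenever $g>0$, and*
$$
\mathbb E(1-g)\leqslant\frac{C\kappa}n,\qquad
\mathbb E\big[g\,\mathrm{KL}(\nu\|\mu_S)\big]=\mathbb E\big[g\,\mathrm{KL}(\nu\|\mu_{S'})\big]\leqslant\frac{C\kappa s}n .
$$
*Here the products are taken to be zero when $g=0$.*

Comparing whole determinants gives only a bound of order $\kappa s^2/n$. We save a factor of $s$ by comparing one regression residual at a time, against a reference that absorbs the bias common to both samples.

**Reproducibility bound.** Combining the two propositions gives the main result.

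**Theorem 1 (Reproducibility).** *Under Assumption 1, let $n\geqslant C\kappa k$. The clock selector satisfies*
$$
\rho_{\rm ov}\leqslant C\left(\frac\kappa n\right)^{1/4},\qquad \rho_{\rm rep}\leqslant Ck\sqrt{\frac\kappa n}.
$$
*The race selector satisfies*
$$
\rho_{\rm rep}\leqslant C\sqrt{\frac{\kappa k}n}.
$$

In particular, with $n=C\kappa k$ samples, the expected overlap tends to one as $k$ grows, however large $m$ is.

**Generalization error bound.** The same selectors are accurate on the population.

**Theorem 2 (Generalization Error).** *Under Assumption 1, let $0<\varepsilon\leqslant1/2$ and $n\geqslant C\kappa(k+\ln(1/\varepsilon))/\varepsilon^2$. There is an event $\mathcal E$, determined by $S$ and of probability at least $1-4e^{-cn/\kappa}$, such that both selectors satisfy*
$$
\mathbb E\big[L(F)\mathbf 1_{\mathcal E}\big]\leqslant(1+\varepsilon)\,\frac{k+1}{k+1-r}\,\tau_r\qquad\text{for all }1\leqslant r\leqslant k.
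$$

There is no additive error term, so the bound remains meaningful for data arbitrarily close to low rank.

## 6 Lower bounds

Call a selector *$(r,\alpha,\delta)$-accurate* if $\Pr(L(F)\leqslant\alpha\tau_r)\geqslant1-\delta$ for every centered Gaussian population. Here $\alpha\geqslant1$ and $0\leqslant\delta<1$. By Theorem 2 and Markov's inequality, our selectors are $(r,\frac{4(k+1)}{k+1-r},\frac12)$-accurate once $n\geqslant Ck$.

**Necessary sample size.** The following bounds hold regardless of running time.

**Theorem 3 (Sample Size).** *Let $r$ exceed an absolute constant, and let $r\leqslant k\leqslant2r$ and $m\geqslant16r$. Every $(r,\alpha,\frac12)$-accurate selector has $n\geqslant r$. Its worst-case errors over centered Gaussian populations satisfy*
$$
\sup\rho_{\rm rep}\geqslant c\min\left\{1,\frac{\sqrt{k/n}}{\ln(2\alpha)}\right\},\qquad
\sup\rho_{\rm ov}\geqslant\frac{c}{\sqrt n\,\ln(2\alpha)}.
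$$

For $k=2r$ and $\alpha=8$, the optimal sample size for a small replication error $\rho$ is therefore $\Theta(k/\rho^2)$. For any fixed small overlap error, it is $\Theta(k)$, the order already needed for accuracy alone.

**Necessary seed length.** Shared randomness cannot be replaced by more data.

**Theorem 4 (Seed Length).** *Let $r$ divide $m$, and let the shared seed be uniform on $R$ values. For every $n$ and every $(r,\alpha,\delta)$-accurate selector, there is a nondegenerate centered Gaussian population on which*
$$
\mathbb E|F\setminus F'|\geqslant(1-\delta)\,r\left(1-\frac{Rk}m\right).
$$

For a selector with exactly $k=r$ features and no shared seed, the stability index of [4] is thus at most $\delta$ on some population. This holds for every finite $\alpha$, and it covers deterministic and bagged selectors.

## 7 Discussion

**Effect of $n$.** For constant $\alpha$, the optimal replication error has order $\sqrt{k/n}$. The optimal overlap error lies between orders $n^{-1/2}$ and $n^{-1/4}$. We have not determined its exponent.

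**Effect of the seed.** Theorem 1 averages over the seed for each fixed population. Theorem 4 shows that no single seed can work for all populations. The seed should therefore be drawn independently of the data and published with the feature list. Agreement between two studies then shows that they chose the same good subset. It does not show that this subset is the only good one.

**Computational complexity.** Let $Q$ be the Schur complement of $\widehat\Sigma_B$ in $\widehat\Sigma$, and let $e_i$ denote the sum of the principal minors of order $i$. Write $Q_{-j}$ for $Q$ without row and column $j$. If $s$ is the size of the sets sampled, then for $j\notin B$,
$$
h_{\mu_S}(j\mid B)=1-\frac{e_{s-|B|}(Q_{-j})}{e_{s-|B|}(Q)}.
$$
This is computed from two characteristic polynomials. The clock selector reads $O(m\log(2k))$ points in expectation, so it uses polynomially many arithmetic operations in expectation. The race selector enumerates subsets. For exact replication in polynomial time, our bound is $O(\kappa k^2/\rho^2)$ samples.

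## 8 Conclusions

Under a fourth-moment condition, unsupervised feature selection can be both near-optimal and reproducible with a number of samples proportional to the number of selected features. A shared seed is sufficient for this and is also necessary. Two questions remain open: the optimal overlap exponent, and whether the optimal replication rate is attainable in polynomial time.

# Supplementary Material

## A Known results

Besides (1), we use the Pinsker, Efron–Stein, Chernoff and Gaussian isoperimetric inequalities [29], and the following four facts.

**Fact 1 (Negative dependence [25, 26]).** Volume distributions are strongly Rayleigh. For a strongly Rayleigh $\mu$ and $I\subseteq B$, we have $h_\mu(j\mid B)\leqslant h_\mu(j\mid I)$ whenever both sides are defined.

**Fact 2 (Entropy contraction [27]).** Let $\mu$ be strongly Rayleigh on sets of size $s$, and let $\nu\ll\mu$. Deleting a uniformly random element reduces $\mathrm{KL}(\nu\|\mu)$ to at most $1-1/s$ times its value. By the chain rule, this is equivalent to
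$$
\mathrm{KL}(\nu\|\mu)\leqslant\sum_{|T|=s-1}\ \sum_{j\notin T}\nu(T+j)\ln\frac{\nu_T(j)}{\mu_T(j)},
$$
where $\nu_T(j)\propto\nu(T+j)$ and $\mu_T(j)\propto\mu(T+j)$ are probability distributions in $j$.

**Fact 3 (Lower tail [28]).** Let $y\in\mathbb R^d$ satisfy Assumption 1 and $\mathbb E\,yy^{\mathrm T}=I$. For $N$ independent copies and $0<\eta<1$,
$$
\Pr\Big(\tfrac1N\textstyle\sum_iy_iy_i^{\mathrm T}\not\succeq(1-\eta)I\Big)\leqslant2\exp(d-cN\eta^2/\kappa).
$$

**Fact 4 (Correlated sampling [19, 20]).** $\mathrm{Race}(\mu)$ has law $\mu$, and $\Pr(\mathrm{Race}(\mu)\neq\mathrm{Race}(\nu))\leqslant2\,\mathrm{TV}(\mu,\nu)$.

## B Proof of Proposition 1

In state $B$, the total acceptance rate is $\sum_jh_\mu(j\mid B)=s-|B|$. The holding times are therefore exponential with rates $s,s-1,\dots,1$, independently of the accepted features. The probability of accepting $j_1,\dots,j_s$ in this order telescopes to $\mu(\{j_1,\dots,j_s\})/s!$. Hence the output has law $\mu$, and the expected number of features still missing at time $t$ is $se^{-t}$.

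Let $K=\mathrm{KL}(\nu\|\mu)$. We may assume $0<K<\infty$. Let $B_t$ and $B_t'$ be the states of the runs for $\mu$ and $\nu$. Since $\nu\ll\mu$, the vector $h_\mu(\cdot\mid B_t')$ is defined.

For $|B|<s$, let $d(B)$ be the relative entropy of $h_\nu(\cdot\mid B)/(s-|B|)$ with respect to $h_\mu(\cdot\mid B)/(s-|B|)$. Put $d(B)=0$ for $|B|=s$, and define
$$
z_t=\mathbb E\big[(s-|B'_t|)\,d(B'_t)\big],\qquad
v_t=\mathbb E\,\|h_\nu(\cdot\mid B_t')-h_\mu(\cdot\mid B_t')\|_1 .
$$
The ordered outputs have relative entropy $K$, and the mean holding time at size $i$ is $1/(s-i)$. The chain rule therefore gives $\int_0^\infty z_t\,dt=K$. By Pinsker's inequality and Cauchy–Schwarz,
$$
v_t\leqslant\sqrt{2se^{-t}z_t}. \tag{2}
$$

Points accepted by exactly one run arrive at rate $\|h_\mu(\cdot\mid B_t)-h_\nu(\cdot\mid B'_t)\|_1$. Before the first such point, $B_t=B'_t$. The probability that such a point ever arrives is thus at most $\int_0^\infty v_t\,dt\leqslant\sqrt{2sK}$. This proves the first bound.

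Now suppose that $\mu$ is strongly Rayleigh, and put $I=B_t\cap B'_t$. By Fact 1, the vector $h_\mu(\cdot\mid I)-h_\mu(\cdot\mid B_t)$ is nonnegative, and its entries sum to $|B_t\setminus I|$. The same holds with $B'_t$ in place of $B_t$. Consequently,
$$
\|h_\mu(\cdot\mid B_t)-h_\mu(\cdot\mid B'_t)\|_1\leqslant|B_t\triangle B'_t| .
$$
The symmetric difference grows only when exactly one run accepts a point, and then by at most one. So $D_t=\mathbb E|B_t\triangle B'_t|$ satisfies $D_T\leqslant\int_0^T(D_t+v_t)\,dt$. Grönwall's inequality, (2) and Cauchy–Schwarz give
$$
D_T\leqslant\int_0^Te^{T-t}v_t\,dt\leqslant ae^T,\qquad a\triangleq\sqrt{2sK/3}.
$$
Adding the features accepted after time $T$, we obtain
$$
\mathbb E\,|\mathrm{Clock}(\mu)\triangle\mathrm{Clock}(\nu)|\leqslant ae^T+2se^{-T}.
$$
If $a\leqslant2s$, the choice $e^T=\sqrt{2s/a}$ gives the bound $2\sqrt{2sa}$. If $a>2s$, that bound is trivial. The two outputs have equal size, so the one-sided difference has mean at most $\sqrt{2sa}\leqslant1.3\,s^{3/4}K^{1/4}$. ∎

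## C Proof of Proposition 2

Let $\mathcal B=\{A:|A|=s,\ \det\Sigma_A>0\}$. Almost surely all samples lie in the range of $\Sigma$. Thus $\operatorname{rank}\widehat\Sigma\leqslant\operatorname{rank}\Sigma$, and $\det\Sigma_A=0$ implies $\det\widehat\Sigma_A=0$.

For $|A|\leqslant s$ with $\Sigma_A\succ0$, define
$$
M_A=\Sigma_A^{-1/2}\widehat\Sigma_A\Sigma_A^{-1/2},\qquad G_A=\{M_A\succeq I/2\},\qquad f(A)=\mathbb E[\mathbf 1_{G_A}\ln\det M_A].
$$
For $A=\emptyset$, the event $G_A$ is certain and $f(A)=0$. By Fact 3 and $n\geqslant C\kappa k$,
$$
\Pr(G_A^c)\leqslant q\triangleq2e^{-cn/\kappa}\leqslant\tfrac18,\qquad k\sqrt q\leqslant C\kappa/n. \tag{3}
$$
The last inequality uses $k\leqslant n/\kappa$.

For $A=T+j\in\mathcal B$ with $j\notin T$, put
$$
W_{T,j}=\frac{\widehat R_j(T)}{R_j(T)}\,e^{f(T)-f(A)},\qquad \psi(w)=w-1-\ln w\geqslant0 .
$$

**Lemma 1.** $\mathbb E[\mathbf 1_{G_A}\psi(W_{T,j})]\leqslant C\kappa/n$ *and* $\mathbb E\,W_{T,j}^2\leqslant C$.

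*Proof.* Let $y=\Sigma_T^{-1/2}x_T$. Let $\xi$ be the population residual of $x_j$ on $x_T$, normalized so that $\mathbb E\xi^2=1$. Then $(y,\xi)$ has identity second-moment matrix, and its empirical second-moment matrix is orthogonally similar to $M_A$. Define
$$
Q(b)=\frac1n\sum_i(\xi_i-\langle b,y_i\rangle)^2,\quad Z=\min_bQ(b),\quad Z^\circ=\min_{\|b\|\leqslant2}Q(b),\quad U=Q(0).
$$
Then $Z=\widehat R_j(T)/R_j(T)$ and $0\leqslant Z\leqslant Z^\circ\leqslant U$. Also $\mathbb EU=1$ and $\operatorname{Var}U\leqslant\kappa/n$.

*Concentration of $Z$.* Let $Z^\circ_{-i}$ be the constrained minimum with the $i$-th summand removed, attained at $b_{-i}$. Then
$$
0\leqslant Z^\circ-Z^\circ_{-i}\leqslant(\xi_i-\langle b_{-i},y_i\rangle)^2/n .
$$
The vector $b_{-i}$ is independent of sample $i$. By Assumption 1, the right side has second moment at most $25\kappa/n^2$. The Efron–Stein inequality gives $\operatorname{Var}Z^\circ\leqslant25\kappa/n$.

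On $G_A$ we have $Q(b)\geqslant(1+\|b\|^2)/2$. Hence $Z\geqslant1/2$ there, and $Z=Z^\circ$ if in addition $U\leqslant5/2$. If $U>5/2$, then $|Z-Z^\circ|\leqslant U\leqslant2|U-1|$. With $z=\mathbb EZ^\circ\in[1/4,1]$, it follows that
$$
\mathbb E[\mathbf 1_{G_A}(Z-z)^2]\leqslant58\kappa/n. \tag{4}
$$

*The centering constant.* We have $G_A\subseteq G_T$, and $\det M_A=Z\det M_T$. Therefore
$$
f(A)-f(T)=\mathbb E[\mathbf 1_{G_A}\ln Z]-\mathbb E[\mathbf 1_{G_T\setminus G_A}\ln\det M_T].
$$
The logarithm is $4$-Lipschitz on $[1/4,\infty)$. By (3) and (4), the first term is within $C\sqrt{\kappa/n}$ of $\ln z$.

On $G_T$ we have $|\ln\det M_T|\leqslant s+\operatorname{tr}M_T$. Each diagonal entry of $M_T$ has second moment at most $1+\kappa/n\leqslant2$. By Cauchy–Schwarz and (3), the second term has absolute value at most $Cs\sqrt q\leqslant C\kappa/n$.

Thus $z'=e^{f(A)-f(T)}$ satisfies $|z'-z|\leqslant C\sqrt{\kappa/n}$. Since $n/\kappa$ exceeds a large constant, $z'\in[1/5,2]$.

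*Conclusion.* We have $W_{T,j}=Z/z'\leqslant5U$, which gives the second claim. On $G_A$ we have $W_{T,j}\geqslant1/4$, and $\psi(w)\leqslant8(w-1)^2$ for $w\geqslant1/4$. The first claim now follows from (4). ∎

We now construct the reference distribution. Define
$$
\pi(A)\propto e^{f(A)}\det\Sigma_A,\qquad A\in\mathcal B .
$$
It depends on $\mathrm P$ and $n$, but not on the samples. Call $A\in\mathcal B$ *good* if $G_A$ holds for both $S$ and $S'$. Let $g$ be the $\pi$-measure of the good sets, so that $\mathbb E(1-g)\leqslant2q\leqslant C\kappa/n$.

If $g=0$, put $\nu=\pi$. If $g>0$, let $\nu$ be $\pi$ conditioned on the good sets. In that case both empirical volume distributions are supported on sets of size $s$, and $\nu$ is absolutely continuous with respect to each.

For $|T|=s-1$, define the following sums over $j$ with $T+j\in\mathcal B$:
$$
a_T=\sum_{j:\,T+j\text{ good}}\pi(T+j),\qquad b_T=\sum_j\pi(T+j)W_{T,j}.
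$$
Suppose $a_T>0$. As functions of $j$, both $\mu_S(T+j)$ and $\pi(T+j)W_{T,j}$ are proportional to $\widehat R_j(T)$. Hence, for good $T+j$,
$$
\frac{\nu_T(j)}{(\mu_S)_T(j)}=\frac{b_T}{a_TW_{T,j}}.
$$
Apply Fact 2 with base measure $\mu_S$, and then use $a\ln(b/a)\leqslant b-a$:
$$
\begin{aligned}
g\,\mathrm{KL}(\nu\|\mu_S)&\leqslant\sum_{T:\,a_T>0}\Big(a_T\ln\frac{b_T}{a_T}-\sum_{j:\,T+j\text{ good}}\pi(T+j)\ln W_{T,j}\Big)\\
&\leqslant\sum_{T,j}\pi(T+j)\Big(\mathbf 1_{T+j\text{ good}}\,\psi(W_{T,j})+\mathbf 1_{T+j\text{ not good}}\,W_{T,j}\Big).
\end{aligned}
$$
By Lemma 1, Cauchy–Schwarz and (3), each bracket in the last line has expectation at most $C\kappa/n+C\sqrt q\leqslant C\kappa/n$. The weights $\pi(T+j)$ are deterministic and sum to $s$. This proves the bound for $\mu_S$, and the bound for $\mu_{S'}$ follows by symmetry. ∎

## D Proof of Theorem 1

Condition on $S$ and $S'$. Put $K=\mathrm{KL}(\nu\|\mu_S)$ and $K'=\mathrm{KL}(\nu\|\mu_{S'})$. Let $d\in[0,1]$ be the conditional overlap error of the clock selector.

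If $g>0$, compare both outputs with $\mathrm{Clock}(\nu)$, run with the same seed. Proposition 1 and the triangle inequality give $d\leqslant1.3\big((K/s)^{1/4}+(K'/s)^{1/4}\big)$. Since $d\leqslant1-g+gd$ and $g\leqslant g^{1/4}$, in all cases
$$
d\leqslant1-g+1.3\big((gK/s)^{1/4}+(gK'/s)^{1/4}\big).
$$
Proposition 2 and Jensen's inequality give $\rho_{\rm ov}\leqslant C(\kappa/n)^{1/4}$.

In the same way, the conditional replication error of the clock selector is at most
$$
1-g+\sqrt{2sgK}+\sqrt{2sgK'}.
$$
By Fact 4 and Pinsker's inequality, that of the race selector is at most
$$
1-g+\sqrt{2gK}+\sqrt{2gK'}.
$$
Taking expectations gives the two remaining bounds. ∎

## E Proof of Theorem 2

Given $S$, both selectors have law $\mu_S$. Let $\mu$ be the volume distribution of $\Sigma$. Let $\mathcal E$ be the event that $G_A$ holds for a family of sets of $\mu$-measure at least $1/2$. By Markov's inequality, $\Pr(\mathcal E^c)\leqslant2q$.

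On $\mathcal E$, the output belongs to $\mathcal B$. If $\operatorname{rank}\Sigma\leqslant k$, its error is zero. We may therefore assume $\operatorname{rank}\Sigma>k$. On $\mathcal E$,
$$
\mu_S(A)=\frac{\mu(A)\det M_A}{\sum_B\mu(B)\det M_B}\leqslant2^{k+1}\mu(A)\det M_A .
$$

Put $\eta=\varepsilon/4$. For $A\in\mathcal B$ and $j$ with $R_j(A)>0$, define
$$
H_{A,j}=\{\widehat\Sigma_{A+j}\not\succeq(1-\eta)\Sigma_{A+j}\}.
$$
Outside this event, $R_j(A)\leqslant\widehat R_j(A)/(1-\eta)$. Summing over such pairs $(A,j)$,
$$
\mathbb E[L(F)\mathbf 1_{\mathcal E}]\leqslant\frac{\mathbb E\widehat L(F)}{1-\eta}+2^{k+1}\sum_{A,j}\mu(A)R_j(A)\,\mathbb E[\det M_A\,\mathbf 1_{H_{A,j}}]. \tag{5}
$$

Write $\alpha=(k+1)/(k+1-r)$. The function $\tau_r$ is a minimum of linear functions of the matrix, so $\mathbb E\,\tau_r(\widehat\Sigma)\leqslant\tau_r(\Sigma)$. Applying (1) to $\widehat\Sigma$ bounds the first term of (5) by $(1+\varepsilon/2)\alpha\tau_r$.

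For the second term, let $Y$ be the $n\times k$ matrix of the whitened samples $\Sigma_A^{-1/2}x_A$. By Cauchy–Binet,
$$
\det M_A=n^{-k}\sum_{I\subseteq[n],\,|I|=k}\det(Y_I)^2,\qquad \mathbb E\det(Y_I)^2=k! .
$$
Fix $I$. Since $k/n\leqslant\eta/2$, the event $H_{A,j}$ implies that the empirical second-moment matrix of the $n-k$ samples outside $I$, restricted to $A+j$, fails to dominate $(1-\eta/2)\Sigma_{A+j}$. This last event is independent of $Y_I$. Using Fact 3 and $\binom nk k!\leqslant n^k$, we obtain
$$
\mathbb E[\det M_A\,\mathbf 1_{H_{A,j}}]\leqslant2\exp(k+1-cn\eta^2/\kappa)\leqslant2^{-k-2}\varepsilon .
$$
By (1), the second term of (5) is at most $(\varepsilon/2)\alpha\tau_r$. ∎

## F Proof of Theorem 3

**At least $r$ samples.** Suppose $n\leqslant r-1$. Let $B$ be an $(r-1)\times m$ standard Gaussian matrix, and let $J$ be uniform on $[m]$. Take $\Sigma=B^{\mathrm T}B+t^2e_Je_J^{\mathrm T}$ with $t>0$. Then $\tau_r=0$, and $L(F)\geqslant t^2$ unless $J\in F$.

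The data matrix can be written as $ZB+t\xi e_J^{\mathrm T}$, where $Z\in\mathbb R^{n\times(r-1)}$ and $\xi\in\mathbb R^n$ are independent standard Gaussian. Since $n\leqslant r-1$, the matrix $ZB$ has a density on $\mathbb R^{n\times m}$. Translation is continuous in $L^1$. So as $t\to0$, the joint law of the data and $J$ converges in total variation to a law under which they are independent. Hence $\Pr(J\in F)\leqslant k/m+o(1)<1/2$, which contradicts accuracy.

**An isoperimetric lemma.** Let $\theta\sim N(0,\sigma^2I_{16r})$. Let $\mathrm P_\theta$ have independent centered Gaussian coordinates, with variances $e^{\theta_j}$ for $j\leqslant16r$ and zero otherwise.

**Lemma 2.** *Let $p(\theta)$ be the acceptance probability of a possibly randomized test on $n$ samples from $\mathrm P_\theta$. If $0<\bar p\triangleq\mathbb E\,p(\theta)\leqslant1/2$, then*
$$
\mathbb E\,p(1-p)\geqslant c\,\bar p\,\min\left\{1,\frac{\sqrt{\ln(1/\bar p)}}{\sigma\sqrt n}\right\}.
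$$

*Proof.* The Hellinger affinity of $\mathrm P_\theta^n$ and $\mathrm P_{\theta'}^n$ is
$$
\prod_j\cosh\big((\theta_j-\theta_j')/2\big)^{-n/2}\geqslant e^{-n\|\theta-\theta'\|^2/16}.
$$
Hence $p$ is $\sqrt{n/8}$-Lipschitz. Let $V=\{p\geqslant3/4\}$ and $a=\Pr(\theta\in V)$, so that $a\leqslant4\bar p/3\leqslant2/3$.

Outside $V$ we have $p(1-p)\geqslant p/4$. If $a\leqslant\bar p/2$, this gives $\mathbb E\,p(1-p)\geqslant\bar p/8$.

Suppose instead that $a>\bar p/2$. At points outside $V$ but within distance $1/\sqrt{2n}$ of it, $1/2\leqslant p<3/4$. Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(a)$ and $t=1/(\sigma\sqrt{2n})$. By Gaussian isoperimetry, these points have probability at least $\Phi(z+t)-\Phi(z)$.

For $a\leqslant2/3$, standard normal tail estimates give $\Phi'(z)\geqslant ca(1+|z|)$ and $1+|z|\geqslant c\sqrt{\ln(2/a)}$. Also $\Phi'\geqslant c\,\Phi'(z)$ on $[z,z+1/(1+|z|)]$. Therefore
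$$
\Phi(z+t)-\Phi(z)\geqslant ca\min\{1,t\sqrt{\ln(2/a)}\}.
$$
The claim follows because $a>\bar p/2$ and $2/a\geqslant1/\bar p$. ∎

**No fixed set is often accurate.** Choose $z_1>z_2$ with $1-\Phi(z_1)=1/32$ and $1-\Phi(z_2)=3/64$. Put
$$
\sigma=\frac{\ln(128\alpha)}{z_1-z_2},\qquad H=\{j:\theta_j\geqslant\sigma z_1\}.
$$
Let $\Omega$ be the event that at most $r$ coordinates satisfy $\theta_j\geqslant\sigma z_2$. By the Chernoff bound, $\Pr(\Omega^c)\leqslant e^{-cr}$.

Call a set $A$ accurate if $L(A)\leqslant\alpha\tau_r$. We always have $L(A)\geqslant|H\setminus A|e^{\sigma z_1}$, and on $\Omega$ we have $\tau_r\leqslant16re^{\sigma z_2}$. So on $\Omega$, every accurate set satisfies
$$
|H\setminus A|\leqslant r/8. \tag{6}
$$
For a fixed $A$ with $|A|\leqslant4r$, the variable $|H\setminus A|$ is binomial with mean at least $3r/8$. Hence
$$
\Pr(|H\setminus A|\leqslant r/4)\leqslant e^{-cr}. \tag{7}
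$$
Such a set is therefore accurate with probability at most $b\triangleq2e^{-cr}$. We take $r$ large enough that $b\leqslant1/16$.

**Replication error.** Fix the seed. Let $p_A(\theta)$ be the probability that the output is $A$, and let $\bar p_A$ be its mean over $\theta$. At most $1/\sqrt b$ sets have $\bar p_A>\sqrt b$. The probability that the output is one of them and is accurate is at most $\sqrt b\leqslant1/4$.

On average over the seed, the remaining sets therefore have total mass $\sum_A\bar p_A\geqslant1/4$. Each of them has $\ln(1/\bar p_A)\geqslant cr$. Given $\theta$ and the seed, the replication error is $\sum_Ap_A(1-p_A)$. By Lemma 2, its average is at least $c\min\{1,\sqrt{r/n}/\sigma\}$. Some $\theta$ attains at least this value.

**Overlap error.** Fix the seed again. Let $p_j(\theta)$ be the probability that $j\in F$, with mean $\bar p_j$. The set $A_\omega=\{j:\bar p_j>1/2\}$ has at most $2k\leqslant4r$ elements and does not depend on $\theta$.

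By accuracy, (6) and (7), we have $|F\setminus A_\omega|\geqslant r/8$ with overall probability at least $1/2-b\geqslant1/4$. Thus
$$
\mathbb E_\omega\sum_{j\notin A_\omega}\bar p_j\geqslant r/32 .
$$
Given $\theta$ and the seed, $\mathbb E|F\setminus F'|=\sum_jp_j(1-p_j)$. By Lemma 2, its average is at least $cr/(\sigma\sqrt n)$. Since $k\leqslant2r$ and $\sigma\leqslant C\ln(2\alpha)$, both bounds of the theorem follow. ∎

## G Proof of Theorem 4

Divide the features into $r$ blocks of size $m/r$. Let $\mathcal K$ be the set of vectors $p\geqslant0$ whose entries sum to one in each block. For $p\in\mathcal K$ and $j$ in block $b$, put
$$
x_j=\sqrt{p_j}\,z_b+\eta\,\xi_j,
$$
where all $z_b$ and $\xi_j$ are independent standard Gaussian variables and $0<\eta^2<1/(\alpha m)$. Then $\alpha\tau_r\leqslant\alpha m\eta^2<1$.

If $F$ misses the support of $p$ in block $b$, then $x_F$ is independent of $z_b$, and so $L(F)\geqslant1$. By accuracy, $F$ meets the support of $p$ in every block with probability at least $1-\delta$.

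Let $w_j(p)=\Pr(j\in F)$. The populations are nondegenerate Gaussians, so $w$ is continuous on $\mathcal K$. By Brouwer's theorem, the map sending $p$ to the Euclidean projection of $p-w(p)$ onto $\mathcal K$ has a fixed point. At this point,
$$
\langle w(p),p'-p\rangle\geqslant0\qquad\text{for all }p'\in\mathcal K.
$$
So within each block, $p$ is supported on indices that minimize $w_j$. The sum of $w_j$ over this support is at least $1-\delta$, and the support has at most $m/r$ elements. Therefore
$$
w_j\geqslant a\triangleq(1-\delta)r/m\qquad\text{for every }j .
$$

Let $w_j^\omega$ be the inclusion probability given the seed, and put $a_j^\omega=a\,w_j^\omega/w_j$. Then $a_j^\omega\leqslant w_j^\omega$ and $\mathbb E_\omega a_j^\omega=a$. Since the seed is uniform on $R$ values, also $a_j^\omega\leqslant aR$. It follows that
$$
\mathbb E|F\setminus F'|=\mathbb E_\omega\sum_jw_j^\omega(1-w_j^\omega)\geqslant\mathbb E_\omega\sum_j\big(a_j^\omega-aR\,w_j^\omega\big)\geqslant a\,(m-Rk).
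$$
This is the stated bound. ∎
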